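\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{question}[definition]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FD}{\dim_{\mathrm{fun}}}
\newcommand{\PD}{\dim_{\mathrm{peak}}}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}

\title{Functional Dimension Controls Generalization\\ in ReLU Networks of Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
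The functional dimension of a ReLU network counts the independent directions in which its function moves when its parameters are perturbed. It varies across parameter space, and has been proposed as an effective number of parameters. We prove that it can replace the number of parameters in generalization bounds. Outside a null set of parameters, the nowhere locally constant networks of depth at most $d$ and functional dimension at most $r$, taken over all widths together, form a class of pseudodimension $O(r\min\{d^2\log r,\,r\})$. This order is optimal for each fixed $d\ge3$, and also when the depth is unrestricted. The bound $O(rd^2\log r)$ needs no non-constancy hypothesis if $r$ also bounds the functional dimensions of the hidden neurons. We deduce generalization bounds that are evaluated at the trained parameter, including one computed from Jacobian ranks on a finite batch.
\end{abstract}

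\section{Introduction}

Suppose that $m$ labeled examples are drawn independently from a distribution $\mathcal P$ on $\R^{n_0}\times\{\pm1\}$. A ReLU network with parameter $\theta$ and function $F_\theta$ predicts the label $+1$ exactly where $F_\theta>0$. Write $\err(\theta)$ for its error probability under $\mathcal P$, and $\herr(\theta)$ for its error rate on the sample. An architecture with $D$ parameters and depth $d$ has pseudodimension $O(Dd\log D)$ \cite{BHLM}, and also $O(D^2)$ \cite{GJ}. Once $m$ is well above the pseudodimension, the two errors are close for every $\theta$. These bounds treat all parameters of an architecture alike, and they say nothing when $D>m$. Can $D$ be replaced by the number of degrees of freedom that the trained network actually has?

The natural count of degrees of freedom is the \emph{functional dimension} $\FD(\theta)$, the rank at $\theta$ of the map from parameters to functions. It was introduced by Grigsby, Lindsey, Meyerhoff and Wu \cite{GLMW} and, for finite batches, by Bona-Pellissier, Malgouyres and Bachoc \cite{BP1}. It takes many values on open subsets of a single parameter space \cite{GLR}, and redundancy can persist even when no neuron is removable \cite{GM}. In \cite{BP2} it is argued that training favors small values of its batch version, which would then play the part that sparsity plays in linear regression.

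Grigsby and Lindsey \cite{GL} set the goal of generalization bounds that vary over parameter space. As a first step they compare $\FD(\theta)$ with the capacity of arbitrarily small neighborhoods of $\theta$. In their work, functional dimension is a \emph{lower} bound for this local capacity, and they conjecture equality. But a trained parameter depends on the sample, so even an upper bound near each fixed $\theta$ would not apply to it. One needs to bound the capacity of the whole sublevel set $\{\FD\le r\}$. That is the purpose of this paper. We neither use nor decide the conjecture of \cite{GL}.

Fix a nonempty open convex set $X\subseteq\R^{n_0}$ of inputs, and write $\FD(\theta,X)$ for the functional dimension on $X$. We need three terms, which are discussed in Section \ref{sec:prelim}. A parameter is \emph{very general} if its coordinates are algebraically independent over $\Q$; almost every parameter is very general. It is \emph{transparent} on $X$ if no hidden layer is entirely inactive on an open subset of $X$. For very general $\theta$, this says that $F_\theta$ is not constant on any nonempty open subset of $X$. The \emph{peak dimension} $\PD(\theta,X)$ is the largest functional dimension of any single neuron, hidden or output. For very general transparent parameters, we show that
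\[\PD(\theta,X)=\FD(\theta,X).\]
In the following classes, $\theta$ ranges over the very general parameters of \emph{all} fully connected architectures with input dimension $n_0$ and one output:
\begin{align*}
\mathcal F_{r,d}(X)&:=\{F_\theta|_X : \theta\text{ has depth at most }d,\ \PD(\theta,X)\le r\},\\
\mathcal T_r(X)&:=\{F_\theta|_X : \theta\text{ is transparent on }X,\ \FD(\theta,X)\le r\}.
\end{align*}
Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

\begin{theorem}\label{thm:main}
For all $r\ge2$ and $d\ge1$,
\[\Pdim\mathcal F_{r,d}(X)\le C\,rd^2\log r\qquad\text{and}\qquad \Pdim\mathcal T_r(X)\le C\,r^2 .\]
In particular, the very general transparent networks of depth at most $d$ and functional dimension at most $r$ have pseudodimension at most $Cr\min\{d^2\log r,\,r\}$.
\end{theorem}

Theorem \ref{thm:lower} gives matching lower bounds, in the worst case over $X$: the true order is $r\log r$ for each fixed depth $d\ge3$, and $r^2$ for unrestricted depth. These are the classical orders for networks having only $r$ parameters. For intermediate depths a gap of about a factor $d$ remains.

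\begin{theorem}\label{thm:gen}
Let $\mathcal P$ be a distribution on $X\times\{\pm1\}$, let $m\ge2$, and let $0<\delta<1$. With probability at least $1-\delta$, every very general parameter $\theta$ of every architecture satisfies
\[\err(\theta)\le\herr(\theta)+C\sqrt{\herr(\theta)\,\varepsilon(\theta)}+C\varepsilon(\theta),\qquad \varepsilon(\theta):=\frac{rd^2\log m+\log(1/\delta)}{m},\]
where $d$ is the depth of $\theta$ and $r=\PD(\theta,X)$. If $\theta$ is transparent on $X$, then $r=\FD(\theta,X)$, and $rd^2$ may be replaced by $r^2$.
\end{theorem}

Thus an interpolating network has error $O(rd^2\log m/m)$, however wide it is and however large its weights are. Applied to uniformly random labels, the theorem shows that memorizing them forces $r\ge cm/(d^2\log m)$ with high probability. In Theorem \ref{thm:emp}, $r$ is measured only along the segments joining the origin to the training inputs and to some unlabeled inputs, where it is computed from finitely many gradients. None of these results asserts that a particular training algorithm makes $r$ small.

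The best bound we know how to extract from earlier work is quadratic in $r$ even at fixed depth. If $\PD(\theta,X)\le r$, the outputs of each layer span a space of functions of dimension at most $r$. The network can therefore be narrowed to width $r$, and \cite{BHLM} gives $O(r^2d^2\log(rd))$. Example \ref{ex:batch} shows that a near-linear bound cannot be obtained by looking at ranks on the sample alone. Other parameter-dependent bounds rest on metric information, such as noise stability \cite{AGNZ}, the spectra of the learned features \cite{LX}, or the trained Jacobian and curvature at a nondegenerate minimizer \cite{KKRA}. On the algebraic side, the capacity of a \emph{single} variety is controlled by its dimension and degree \cite{PS,BaP}, and each fixed set of activation patterns defines such a variety \cite{AM,FFW}. The difficulty in Theorem \ref{thm:main} is that the patterns are not fixed. They are the signs of hidden pre-activations, which can vary in far more than $r$ independent ways.

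We get around this by joining the sample points to a base point with line segments, and recording where along the segments the neurons switch. In a transparent network these places are corners of $F_\theta$, so they lie in a field of transcendence degree at most $r$. There may be exponentially many of them. However, naming at most $r$ of them singles out, by algebraic dependence, a set of rational functions that contains all the others, and the orderings of that set can be counted in $O(r)$ variables. The observation that switching is visible in the function comes from work on identifiability \cite{RK,PL}. Counting layer by layer with Warren's theorem is the method of \cite{BMM,BHLM}.

The sections are arranged as follows.
\begin{itemize}
\item Section \ref{sec:prelim} expresses functional dimension as a transcendence degree, and gives the sign pattern bound that we need.
\item Section \ref{sec:star} studies the restriction of a network to a union of segments.
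\item Section \ref{sec:growth} contains the main counting argument.
\item Section \ref{sec:bounds} proves Theorems \ref{thm:main}, \ref{thm:gen} and \ref{thm:emp}.
\item Section \ref{sec:sharp} proves the lower bounds and shows why the hypotheses are present.
\end{itemize}

\section{ReLU networks and their functional dimensions}\label{sec:prelim}

\subsection{Preliminary definitions}

Let $\sigma(t)=\max\{0,t\}$. A parameter for the architecture $(n_0,\dots,n_{d-1}\,|\,1)$, of \emph{depth} $d$, is a list $\theta=(W^1,b^1,\dots,W^d,b^d)\in\R^D$. It defines pre-activations
\[y^1(x)=W^1x+b^1,\qquad y^\ell(x)=W^\ell\sigma(y^{\ell-1}(x))+b^\ell,\]
and $F_\theta=y^d$. The coordinates of $y^\ell$ are indexed by the \emph{neurons} of layer $\ell$, which are \emph{hidden} if $\ell<d$. A neuron $v$ has bias $b_v$ and pre-activation $y_v$. It is \emph{active} at $x$ if $y_v(x)>0$. The \emph{pattern} $\alpha(x)$ is the set of hidden neurons active at $x$. The point $x$ is \emph{regular} if no hidden pre-activation vanishes there.

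For any set $\alpha$ of hidden neurons, define $y_v^\alpha$ by replacing $\sigma$ with the identity at the neurons of $\alpha$, and with zero at the others. This is an integer polynomial in $(\theta,x)$, affine in $x$ and of degree at most $d$ in $\theta$. It depends only on the part of $\alpha$ in the layers before $v$, and $y_v(x)=y_v^{\alpha(x)}(\theta,x)$.

\begin{definition}[functional dimension, peak dimension, transparency]
For $X\subseteq\R^{n_0}$ and a neuron $v$, put
\[\dim_v(\theta,X):=\dim\operatorname{span}\{\nabla_\theta\, y_v(x): x\in X\text{ is regular}\}.\]
We write $\FD(\theta,X)$ for this number when $v$ is the output neuron, and $\PD(\theta,X)$ for its maximum over all neurons. We call $\theta$ \emph{transparent} on $X$ if every hidden layer has an active neuron at every regular point of $X$.
\end{definition}

These dimensions are monotone in $X$ and at most $D$. For very general $\theta$, $\FD(\theta,\R^{n_0})$ is the functional dimension of \cite{GLMW,GL}. For a finite set $X$ of regular points, $\FD(\theta,X)$ is the batch functional dimension. The word ``transparent'' is borrowed from \cite{PL}.

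\begin{definition}[growth function, pseudodimension]
For a class $\mathcal F$ of real functions on $X$, let $\Pi_m(\mathcal F)$ be the maximum, over $x_1,\dots,x_m\in X$ and $c_1,\dots,c_m\in\R$, of the number of sets $\{j:F(x_j)>c_j\}$ with $F\in\mathcal F$. Then $\Pdim\mathcal F:=\sup\{m:\Pi_m(\mathcal F)=2^m\}$.
\end{definition}

\subsection{Functional dimension as a transcendence degree}

Let $k$ be a countable subfield of $\R$. Only Theorem \ref{thm:emp} needs a field other than $\Q$.

\begin{definition}[very general parameter]
A parameter is \emph{very general over $k$} if its coordinates are algebraically independent over $k$.
\end{definition}

The remaining parameters form a countable union of algebraic hypersurfaces, hence a null set. Evaluation at a very general $\theta$ embeds the field of rational functions over $k$ into $\R$. In particular, rational functions and their values at $\theta$ satisfy the same algebraic relations over $k$. We use this without further comment.

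In the next two lemmas, $\theta$ is very general over $k$, and $X\cap k^{n_0}$ is dense in $X$. For a neuron $v$, define the subfield
\[K_v:=k\big(y_v(x):x\in X\cap k^{n_0}\big)\subseteq\R .\]

\begin{lemma}\label{lem:trdeg}
Every point of $k^{n_0}$ is regular, and $\dim_v(\theta,X)=\trdeg_kK_v$.
\end{lemma}

\begin{proof}
For $x\in k^{n_0}$ and any neuron $u$, the polynomial $y_u^{\alpha(x)}(\cdot,x)$ has coefficients in $k$ and contains the monomial $b_u$. So it does not vanish at $\theta$, and $x$ is regular.

The gradient $\nabla_\theta y_v(x)$ is continuous in $x$ on the open set of regular points. Hence the span defining $\dim_v$ is generated by the points of $X\cap k^{n_0}$. At such a point, it is the gradient of the polynomial $y_v^{\alpha(x)}(\cdot,x)$. A minor of the Jacobian of these polynomials vanishes at $\theta$ only if it vanishes identically. The claim now follows from the Jacobian criterion: in characteristic zero, the transcendence degree of a family of rational functions equals the generic rank of its Jacobian.
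\end{proof}

\begin{lemma}\label{lem:peak}
If $\theta$ is transparent on $X$, then $\PD(\theta,X)=\FD(\theta,X)$.
\end{lemma}

\begin{proof}
Let $v$ lie in a hidden layer $\ell$. Make the following substitution in the parameter variables: give every neuron of layer $\ell$ the incoming weights and bias of $v$, set all later weights to $1$, and set all later biases to $0$. For $x\in X\cap k^{n_0}$, this turns the polynomial representing $F_\theta(x)$ into $a(x)\,y_v^{\alpha(x)}(\cdot,x)$. Here $a(x)$ is the product of the numbers of neurons active at $x$ in layers $\ell,\dots,d-1$, which is a positive integer by transparency. An algebraic relation among values $F_\theta(x_i)$ therefore yields one among the values $y_v(x_i)$. Apply Lemma \ref{lem:trdeg}.
\end{proof}

\subsection{Sign patterns of rational functions}

Warren's theorem \cite[Thm.~3]{W} states that $M\ge n$ real polynomials of degree at most $\Delta$ in $n$ variables realize at most $(4e\Delta M/n)^n$ sign vectors in $\{\pm1\}^M$. For any $M\ge1$, the number is therefore at most $(4e\Delta M)^n$. We need a version in which transcendence degree replaces the number of variables. Bounds of this type for general varieties are due to Basu and Parida \cite{BaP}; our case has a short proof.

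\begin{lemma}\label{lem:warren}
Let $g_1,\dots,g_M$ be rational functions over $k$ in $D$ variables, each a quotient of polynomials of degree at most $\Delta$, where $M,\Delta\ge1$. Suppose that $\trdeg_k k(g_1,\dots,g_M)\le r$. As $\theta$ ranges over the points of $\R^D$ that are very general over $k$, the vector $(\sgn g_i(\theta))_i$ takes at most $(22\Delta M)^{2r}$ values.
\end{lemma}

\begin{proof}
Discard the $g_i$ that are identically zero. The others are defined and nonzero at every very general point. Let $s\le r$ be the generic rank of the Jacobian of $g=(g_i)$. If $s=0$, then $g$ is constant. Otherwise let $V$ be the Zariski closure of the complex image of $g$. It is an irreducible variety of dimension $s$.

Choose a real point at which the denominators are nonzero and the Jacobian has $s$ independent columns. Freezing the other $D-s$ variables there gives rational functions $p_i/q_i$ in $s$ variables, with $\deg p_i,\deg q_i\le\Delta$. They define a map from a Zariski open subset of $\mathbb C^s$ to $V$ of generic rank $s$. This map is dominant, so its image contains a nonempty Zariski open subset of $V$. Such a subset is dense in $V$ in the Euclidean topology \cite[Thm.~2.33]{Mum}.

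Consequently, for each very general $\theta$ there is $w\in\mathbb C^s$ such that $\operatorname{Re}(p_i(w)/q_i(w))$ has the sign of $g_i(\theta)$ for every $i$. This is also the sign of $\operatorname{Re}\big(p_i(w)\overline{q_i(w)}\big)$, a real polynomial of degree at most $2\Delta$ in $2s$ real variables. Warren's theorem gives at most $(8e\Delta M)^{2s}$ sign vectors.
\end{proof}

\section{Crossing times on a star}\label{sec:star}

\begin{definition}[star]
A \emph{star over $k$} with base point $x_0\in k^{n_0}$ and endpoints $x_1,\dots,x_m\in k^{n_0}$ is the union $S$ of the \emph{arms}
\[\gamma_j(t)=x_0+t(x_j-x_0),\qquad 0\le t\le1,\quad 1\le j\le m.\]
\end{definition}

In this section, $S$ is a star over $k$ and $\theta$ is very general over $k$. The fields $K_v$ are taken with respect to $X=S$.

\subsection{Crossing times are visible}

For each arm $j$, neuron $v$ and pattern $\alpha$, write
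\[y_v^\alpha(\cdot,\gamma_j(t))=A_{j,v,\alpha}\,t+B_{v,\alpha}.\]
The coefficients are polynomials over $k$ of degree at most $d$. The polynomial $A_{j,v,\alpha}$ involves no biases, and $B_{v,\alpha}-b_v$ involves only biases from layers before $v$.

\begin{lemma}\label{lem:cross}
On each arm, $\gamma_j(t)$ is regular for all but finitely many $t$. At each exceptional $t$ we have $0<t<1$, and exactly one hidden neuron $v$ vanishes. Its pre-activation changes sign there, and
\[t=-B_{v,\alpha}(\theta)/A_{j,v,\alpha}(\theta),\]
where $\alpha$ is the pattern on either side of $t$.
\end{lemma}

\begin{proof}
The ends of the arm are regular by Lemma \ref{lem:trdeg}. Suppose that $v$ vanishes at $\gamma_j(t)$. Put $\alpha=\alpha(\gamma_j(t))$, and drop $j$ and $\alpha$ from the notation. Since $B_v$ contains the monomial $b_v$, we have $B_v(\theta)\ne0$. Hence $A_v(\theta)\neq0$ and $t=-B_v(\theta)/A_v(\theta)$. There are only finitely many such numbers.

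Suppose that a second neuron $u$ vanishes at the same point. By symmetry, assume that its layer is not before that of $v$. Then $A_vB_u=A_uB_v$ as polynomials. The variable $b_u$ occurs on the left and not on the right, which is impossible. So all other hidden neurons keep their signs near $t$, and $y_v$ is affine near $t$ with nonzero slope.
\end{proof}

We call such a $t$ a \emph{crossing time} of $v$. A hidden neuron is \emph{switching} if it has a crossing time on some arm. Since $S$ is connected, every other hidden neuron is either \emph{on} (positive throughout $S$) or \emph{off} (negative throughout $S$). Let $s_\ell$ be the number of switching neurons in layer $\ell$. Let $N(\theta,S)$ be the total number of intervals into which the crossing times cut the $m$ arms.

\begin{lemma}\label{lem:visible}
Let $t$ be a crossing time of $u$ on arm $j$, and let $v$ be a neuron in a later layer. If every layer strictly between those of $u$ and $v$ has an active neuron at $\gamma_j(t)$, then $t\in K_v$. In particular:
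\begin{enumerate}[(a)]
\item all crossing times of layer $\ell$ lie in $K_v$, for any neuron $v$ of layer $\ell+1$;
\item if $\theta$ is transparent on $S$, all crossing times lie in $K_v$ for the output neuron $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The patterns on the two sides of $t$ are $\alpha$ and $\alpha\cup\{u\}$, with $u\notin\alpha$. We have
\[y_v^{\alpha\cup\{u\}}-y_v^\alpha=Q\,y_u^\alpha ,\]
where $Q$ is the sum, over all paths from $u$ to $v$ with intermediate neurons in $\alpha$, of the product of the weights on the path. By hypothesis $Q$ is a nonempty sum of distinct monomials, so $Q(\theta)\ne0$. Hence $y_v\circ\gamma_j$ is given on the two sides of $t$ by affine functions with different slopes, which agree at $t$. The coefficients of each affine function lie in $K_v$, as one sees by evaluating it at two rational times. So $t\in K_v$.
\end{proof}

\begin{lemma}\label{lem:few}
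If $\theta$ has depth $d$ and $\PD(\theta,S)\le r$, then $s_\ell\le r$ for every $\ell$, and $N(\theta,S)\le m(r+1)^{d-1}$. If $\theta$ is transparent on $S$, then $\sum_\ell s_\ell\le\FD(\theta,S)$.
\end{lemma}

\begin{proof}
For each switching neuron $v$, choose one crossing time, and let $\tau_v=-B/A$ be the rational function that represents it in Lemma \ref{lem:cross}. Order the neurons by layer. The matrix $(\partial\tau_v/\partial b_u)$, indexed by the switching neurons, is then triangular with nonzero diagonal. So the $\tau_v$ are algebraically independent. Lemmas \ref{lem:visible} and \ref{lem:trdeg} give the bounds on $s_\ell$ and on $\sum_\ell s_\ell$.

On an interval containing no crossing of the layers before $\ell$, each pre-activation of layer $\ell$ is affine, and so has at most one crossing. Thus $N(\theta,S)\le m\prod_{\ell<d}(1+s_\ell)$.
\end{proof}

\subsection{Removing neurons that never switch}

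The operations in the next lemma are standard in lossless compression \cite{SKR}. We need to know that they preserve very generality.

\begin{lemma}\label{lem:reduce}
There is a parameter $\theta'$, very general over $k$, whose neurons form a subset of those of $\theta$ and have the same pre-activations on $S$. This subset contains the output and every switching neuron, and the hidden widths of $\theta'$ satisfy $n_\ell\le n_{\ell-1}+s_\ell$. If $\theta$ is transparent on $S$, we can also arrange that $\theta'$ is transparent on $S$, and that among any two consecutive hidden layers of $\theta'$ at least one has a switching neuron.
\end{lemma}

\begin{proof}
A rational map over $k$ with dense image sends very general points to very general points. Each step below is such a map.

Treat the hidden layers in increasing order. In layer $\ell$, delete the off neurons, keeping one if the layer would otherwise be empty. This is a coordinate projection. If more than $n_{\ell-1}$ neurons of the layer are on, select $n_{\ell-1}$ of them. Their square weight matrix is invertible, so on $S$ the outputs of the other on neurons are affine functions of the outputs of the selected ones. Delete those other neurons, and absorb these affine functions into $(W^{\ell+1},b^{\ell+1})$. This map is rational over $\Q$. It has dense image, because it leaves the retained parameters unchanged when the deleted neurons have zero outgoing weights. Now $n_\ell\le n_{\ell-1}+s_\ell$, and transparency has been preserved.

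Suppose that $\theta$ is transparent and that the hidden layers $\ell$ and $\ell+1$ have no switching neurons. All their remaining neurons are on, and $n_{\ell+1}\le n_\ell\le n_{\ell-1}$. Delete layer $\ell$, and give layer $\ell+1$ the parameters $(W^{\ell+1}W^\ell,\ W^{\ell+1}b^\ell+b^{\ell+1})$. This polynomial map is onto, since $n_{\ell+1}\le n_\ell$. It preserves transparency and the width inequalities. Repeat this step for as long as possible.
\end{proof}

We call $\theta'$ \emph{reduced}. Reduction preserves $F_\theta|_S$, the number $N(\theta,S)$, and the fields $K_v$ of the retained neurons. By Lemma \ref{lem:trdeg}, it preserves $\FD(\theta,S)$ and does not increase $\PD(\theta,S)$.

\section{Growth function of the sublevel sets}\label{sec:growth}

\begin{proposition}\label{prop:count}
Let $S$ be a star over $k$ with endpoints $x_1,\dots,x_m$. Let $c_1,\dots,c_m\in k$ and $r\ge2$. Consider the vectors
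\[\big(\sgn(F_\theta(x_j)-c_j)\big)_{j=1}^m,\]
where $\theta$ is very general over $k$ and its architecture is arbitrary.
\begin{enumerate}[(a)]
\item The parameters of depth at most $d$ with $\PD(\theta,S)\le r$ and $N(\theta,S)\le N$ give at most $(rdN)^{Crd}$ vectors.
\item The parameters that are transparent on $S$ and have $\FD(\theta,S)\le r$ give at most $(2^rm)^{Cr}$ vectors.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: fixing the architecture.}
We may assume that $n_0\le m$. Indeed, if $n_0>m$, fix an injective affine map $\R^m\to\R^{n_0}$ over $k$ whose image contains $S$, and precompose every network with it. This acts on parameters by a surjective linear map over $k$, so it preserves very generality. It also preserves the pre-activations along the arms. By Lemma \ref{lem:reduce}, we may further assume that $\theta$ is reduced.

Label each hidden neuron with two bits: whether it is switching, and whether it is active at $x_0$. Permute each layer so that its labels are sorted, and call the labeled architecture the \emph{frame} of $\theta$. A frame is specified by four counts for each hidden layer.

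In case (a), Lemmas \ref{lem:few} and \ref{lem:reduce} bound the widths by $m+dr$, so there are at most $(m+dr+1)^{4d}$ frames. In case (b), they bound the widths by $m+r$ and the number of hidden layers by $2r+1$, so there are at most $(m+r+1)^{8r+4}$ frames. Since we may assume $N\ge m$, both numbers can be absorbed into the claimed bounds. We fix the frame from now on. All the parameters under consideration then lie in a single space $\R^D$.

\medskip\noindent\emph{Step 2: itineraries.}
The \emph{level-$\ell$ itinerary} of $\theta$ lists, for each arm, the neurons of layers $1,\dots,\ell$ that cross on it, in order of crossing time and with repetition. These crossings cut the arms into open \emph{level-$\ell$ intervals}. The itinerary records no real numbers, and the level-$0$ itinerary is empty.

Fix a level-$(\ell-1)$ itinerary. Together with the frame, it determines the pattern in the layers before $\ell$ on each level-$(\ell-1)$ interval $I$. By Lemma \ref{lem:cross}, it therefore determines the two endpoints of $I$ \emph{as rational functions of the parameter}. For each switching neuron $v$ of layer $\ell$, it also determines polynomials $A,B$ such that $y_v=At+B$ on $I$. If $A\ne0$, we call $\tau_{I,v}:=-B/A$ a \emph{candidate}, indexed by the pair $(I,v)$. A parameter \emph{realizes} this candidate if the value of $\tau_{I,v}$ lies in $I$.

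By Lemma \ref{lem:cross}, the crossings of layer $\ell$ are exactly the realized candidates. This has the following consequence.
\begin{itemize}
\item[$(*)$] Let $\mathcal C$ be a set of candidates containing all those realized by $\theta$. The level-$\ell$ itinerary of $\theta$ is determined by its level-$(\ell-1)$ itinerary, the set $\mathcal C$, and the signs at $\theta$ of the following \emph{comparisons}: for each $I$ carrying a member of $\mathcal C$, the pairwise differences among the endpoints of $I$ and the members $\tau_{I,v}$ of $\mathcal C$.
\end{itemize}

\medskip\noindent\emph{Step 3: counting itineraries in case (a).}
Keep the level-$(\ell-1)$ itinerary fixed, and fix neurons $v'$ in layer $\ell$ and $v''$ in layer $\ell+1$. There are at most $Nr$ candidates. For each $\theta$ with this itinerary, choose a maximal algebraically independent set $\mathcal B$ of realized candidates. Their values lie in $K_{v''}$ by Lemma \ref{lem:visible}(a), so $|\mathcal B|\le r$. Hence there are at most $(Nr+1)^r$ possibilities for $\mathcal B$.

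Fix one that occurs, and let $\mathcal C$ be the set of all candidates that are algebraic over $k(\mathcal B)$. This set is defined by relations among rational functions, so it does not depend on $\theta$. By maximality of $\mathcal B$, it contains every candidate realized by any parameter for which $\mathcal B$ was chosen.

We claim that the comparisons in $(*)$ have transcendence degree at most $2r$. It suffices to check this for their values at one parameter $\theta$ for which $\mathcal B$ was chosen. The values of the members of $\mathcal C$ are algebraic over $K_{v''}$. If $I$ carries a candidate, then some pre-activation of layer $\ell$ has nonzero slope on $I$, so every earlier layer has an active neuron on $I$. Each endpoint of $I$ is $0$, $1$, or a crossing time of a single neuron $u$ in an earlier layer. In the last case, the other neurons that are active on $I$ are still active at that endpoint. So Lemma \ref{lem:visible} puts the endpoint in $K_{v'}$. All comparisons are thus algebraic over the compositum of $K_{v'}$ and $K_{v''}$, which proves the claim.

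There are at most $N(r+2)^2$ comparisons, each a quotient of polynomials of degree at most $2d$. By $(*)$ and Lemma \ref{lem:warren}, the fixed itinerary has at most
\[(Nr+1)^r\big(44\,dN(r+2)^2\big)^{4r}\le(rdN)^{Cr}\]
extensions to level $\ell$. Multiplying over the hidden layers, there are at most $(rdN)^{Crd}$ itineraries of the highest level.

\medskip\noindent\emph{Step 4: counting itineraries in case (b).}
Here we treat all layers at once. Let $\mathcal U$ be the set of rational functions $-B_{v,\alpha}/A_{j,v,\alpha}$ with nonzero denominator, where $v$ is switching and $\alpha$ consists of the on neurons and any subset of the switching neurons. This set depends only on the frame, and $|\mathcal U|\le mr2^r$ by Lemma \ref{lem:few}. It contains every candidate at every level.

For each $\theta$, choose a maximal algebraically independent set $\mathcal B\subseteq\mathcal U$ among the functions representing its crossing times. Lemma \ref{lem:visible}(b) gives $|\mathcal B|\le r$, so there are at most $(mr2^r+1)^r$ choices. Fix one, and let $\mathcal C$ consist of $0$, $1$ and the members of $\mathcal U$ algebraic over $k(\mathcal B)$. It contains all realized candidates and all endpoints of intervals, at every level. By $(*)$ and induction on $\ell$, the signs of the pairwise differences in $\mathcal C$ determine every itinerary of $\theta$.

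These differences number at most $(mr2^r+2)^2$, and have transcendence degree at most $r$. Since the depth is at most $2r+2$, they are quotients of polynomials of degree at most $4r+4$. Lemma \ref{lem:warren} now gives at most $(2^rm)^{Cr}$ itineraries in total.

\medskip\noindent\emph{Step 5: the outputs.}
The itinerary of the highest level determines the pattern at each $x_j$. For a fixed itinerary, the numbers $F_\theta(x_j)-c_j$ are therefore the values of $m$ fixed polynomials over $k$. By Lemma \ref{lem:trdeg}, these have transcendence degree at most $r$. Their degree is at most $\Delta=d$ in case (a), and at most $\Delta=2r+2$ in case (b). Lemma \ref{lem:warren} contributes a last factor $(22\Delta m)^{2r}$, which is absorbed into the stated bounds.
\end{proof}

\begin{corollary}\label{cor:growth}
Let $X$ be nonempty, open and convex, and let $r\ge2$. Then
\begin{align*}
\log\Pi_m(\mathcal F_{r,d}(X))&\le Crd\,(\log m+d\log r),\\
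\log\Pi_m(\mathcal T_r(X))&\le Cr\,(\log m+r).
\end{align*}
\end{corollary}

\begin{proof}
Fix points $x_j\in X$ and thresholds $c_j$. For each set $\{j:F_\theta(x_j)>c_j\}$ that occurs, choose one parameter producing it. Only finitely many parameters are chosen. So we can increase each $c_j$ slightly to a rational number, without changing any of these sets, in such a way that no chosen function equals $c_j$ at $x_j$. By continuity, we can then move each $x_j$ to a rational point of $X$, again without changing the sets.

Pick a rational base point $x_0\in X$. By convexity, the resulting star $S$ lies in $X$. The dimension bounds and transparency pass from $X$ to $S$. Apply Proposition \ref{prop:count} with $k=\Q$, taking $N=m(r+1)^{d-1}$ in part (a), as Lemma \ref{lem:few} allows.
\end{proof}

\section{Bounds on the pseudodimension and the generalization gap}\label{sec:bounds}

\subsection{Uniform bounds}

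\begin{proof}[Proof of Theorem \ref{thm:main}]
For $a\ge1$ we have $\log m\le m/(2a)+\log(2a)$. So $m\le a\log m+b$ implies $m\le2a\log(2a)+2b$. If $\Pi_m=2^m$, Corollary \ref{cor:growth} gives such an inequality, with $(a,b)=(Crd,\,Crd^2\log r)$ for $\mathcal F_{r,d}(X)$ and with $(a,b)=(Cr,\,Cr^2)$ for $\mathcal T_r(X)$. This proves the two bounds. By Lemma \ref{lem:peak}, the networks in the last sentence of the theorem belong to both classes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
We use the relative deviation inequality of Vapnik and Chervonenkis, in the form proved in \cite{AST}. For a class $\mathcal F$, with probability at least $1-\delta'$, every member satisfies
\[\err-\herr\le\eta\sqrt{\err},\qquad \eta^2:=\frac4m\Big(\log\Pi_{2m}(\mathcal F)+\log\frac4{\delta'}\Big).\]
This implies $\err\le\herr+\eta\sqrt{\herr}+\eta^2$. Our classes are parameterized continuously by Borel subsets of countably many Euclidean spaces, so the usual measurability conditions hold.

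Apply the inequality to each $\mathcal F_{r,d}(X)$ with $\delta'=\delta/(4r^2d^2)$, and to each $\mathcal T_r(X)$ with $\delta'=\delta/(4r^2)$, for $r\ge2$ and $d\ge1$. The failure probabilities sum to less than $\delta$. Every very general $\theta$ is covered, since a neuron in the first layer has dimension $n_0+1\ge2$. If $r\le m$, Corollary \ref{cor:growth} gives $\eta^2\le C\varepsilon(\theta)$. If $r>m$, the assertion is trivial. The transparent case follows in the same way, using Lemma \ref{lem:peak}.
\end{proof}

Since Theorem \ref{thm:main} bounds the pseudodimension, the standard uniform convergence results for bounded regression \cite[Part~3]{AB} apply to the same classes.

\subsection{A bound computed from a finite batch}

A network may have many degrees of freedom in parts of the input space that the data never approach. The next result measures dimension on a star through the data.

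\begin{theorem}\label{thm:emp}
Let $\mathcal P$ be any distribution on $\R^{n_0}\times\{\pm1\}$. Suppose that a randomized algorithm takes $m$ training examples and returns an architecture and a parameter $\theta$. Assume that, given the examples and the architecture, $\theta$ has a Lebesgue density. Independently draw $m$ further unlabeled inputs, and let $S$ be the star joining the origin to all $2m$ inputs. Then, with probability at least $1-\delta$,
\[\err(\theta)\le\herr(\theta)+C\sqrt{\frac{rd\log(rdN)+\log(1/\delta)}{m}},\]
where $d$ is the depth of $\theta$, $r=\max\{2,\PD(\theta,S)\}$ and $N=N(\theta,S)$.
\end{theorem}

\begin{proof}
For the analysis, draw labels for the additional inputs too, so that they form a second sample from $\mathcal P$. Let $\herr'(\theta)$ be the error rate on it. Let $k$ be the field generated by the coordinates of all $2m$ inputs. Given both samples and the architecture, $\theta$ still has a density. So it is almost surely very general over $k$.

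Pair the $i$th example of the first sample with the $i$th example of the second, and condition on these $m$ unordered pairs. This fixes $S$ and $k$, while the assignment of examples to samples is made by $m$ independent fair coins. For a fixed vector of predictions on the $2m$ inputs, Hoeffding's inequality shows that $\herr'-\herr>\eta$ has probability at most $e^{-m\eta^2/2}$. For each triple $(r,d,N)$, Proposition \ref{prop:count}(a) gives at most $(rdN)^{Crd}$ prediction vectors. Take a union bound, allotting failure probability $\delta/(8r^2d^2N^2)$ to that triple. With probability at least $1-\delta/2$, the difference $\herr'(\theta)-\herr(\theta)$ is then at most the square root term in the statement.

Finally, the second sample is independent of $\theta$. Hoeffding's inequality gives $\err(\theta)\le\herr'(\theta)+\sqrt{\log(2/\delta)/(2m)}$ with probability at least $1-\delta/2$.
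\end{proof}

Any algorithm meets the density hypothesis once arbitrarily small Gaussian noise is added to its output. Each gradient $\nabla_\theta y_v$ is affine along each of the $N$ intervals. So $\PD(\theta,S)$ is a maximum of Jacobian ranks on a batch containing two interior points of each interval. When $\theta$ is transparent on $S$, it is simply the batch functional dimension of that batch. When $N$ is polynomial in $r$, $d$ and $m$, the bound is linear in the depth up to logarithms, as in \cite{BHLM}.

\section{Lower bounds and the role of the hypotheses}\label{sec:sharp}

\subsection{Lower bounds}

The next construction adapts the bit extraction method of \cite{BMM,BHLM}, using sawtooth functions as in \cite{T}. We give the details because our networks must be fully connected and transparent.

\begin{theorem}\label{thm:lower}
Let $3\le d\le r/24$, let $p=\lfloor r/4\rfloor$, and let $X=(-1,1)^p$. The very general networks of depth $d$ that are transparent on $X$ and have $\FD(\theta,X)\le r$ form a class of pseudodimension at least $c\,rd\log(r/d)$.
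\end{theorem}

\begin{proof}
Let $w=2^b$ be the largest power of two with $6dw^2\le r$. Then $b\ge1$ and $b\ge c\log(r/d)$. Put $q=b(d-2)$. Let $\phi_n(t)$ be the distance from $nt$ to $2\mathbb Z$. We have $\phi_w\circ\phi_n=\phi_{wn}$, and on $[0,1]$,
\[\phi_w(t)=w\,\sigma(t)+2w\sum_{i=1}^{w-1}(-1)^i\sigma(t-i/w).\]
For $a\in(0,1)^p$, take one neuron $\sigma(a\cdot x)$, followed by $d-2$ layers of width $w$ that implement this formula. We obtain a network of depth $d$ with output $\phi_{2^q}(a\cdot x)-\frac12$ whenever $0\le a\cdot x\le1$. Add to each hidden layer a neuron with bias $1$ and zero incoming and outgoing weights. The resulting fully connected architecture has at most
\[2(p+1)+(d-2)(w+1)(w+2)+(w+2)\le2p+3dw^2\le r\]
parameters.

At the point $2^{j-q}e_i$, for $1\le i\le p$ and $0\le j<q$, the output is $\phi_2^{\circ j}(a_i)-\frac12$. The tent map $\phi_2$ sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. Hence the choice of $a$ can give these $pq$ outputs any prescribed nonzero signs. A sufficiently small perturbation to a very general parameter preserves the signs, and keeps the added neurons active on the bounded set $X$. Finally, $pq\ge c\,rd\log(r/d)$.
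\end{proof}

For fixed $d\ge3$ this matches the order $r\log r$ in Theorem \ref{thm:main}. For $d=\lfloor r/24\rfloor$ it matches the order $r^2$.

\subsection{Inactive layers and finite batches}

Without transparency, the dimension of the output neuron alone gives no polynomial bound, even at depth $3$. This is the reason for introducing the peak dimension.

\begin{example}\label{ex:dead}
Let $X=(-2,2)^n$, and put
\[g(t)=\big||t|-1\big|=1-\sigma(t)-\sigma(-t)+2\sigma(t-1)+2\sigma(-t-1).\]
Then $\sum_ig(x_i)$ is the $\ell^1$ distance from $x$ to $\{\pm1\}^n$. For $T\subseteq\{\pm1\}^n$, define a network of depth $3$ by
\[y(x)=\tfrac14-\sum_{i=1}^ng(x_i)-\sum_{w\in T}\sigma(w\cdot x-n+1),\qquad F(x)=\sigma(y(x))-\tfrac18 .\]
At a vertex of the cube, $F$ equals $-\frac18$ if the vertex is in $T$, and $\frac18$ otherwise.

Suppose that $y(x)>-\frac1{12}$. Then $x$ is within $\ell^1$ distance $\frac13$ of a vertex $w'$. Since $w'\cdot x-n+1\ge\frac23$, we must have $w'\notin T$. Hence $w\cdot x-n+1\le-\frac23$ for all $w\in T$. After any sufficiently small perturbation of the parameter, the neurons indexed by $T$ are therefore inactive wherever in $X$ the neuron $y$ is active. The derivatives of $F$ with respect to their biases and their incoming and outgoing weights vanish on $X$. Counting the other parameters gives
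\[\FD(\theta,X)\le4n^2+8n+3.\]
These networks shatter $2^n$ points. So the very general networks of depth $3$ with $\FD\le r$ can have pseudodimension $2^{c\sqrt r}$.

Now add to each hidden layer a neuron with bias $1$ and zero incoming and outgoing weights. The networks become transparent, but are no longer very general. Each new partial derivative of $F$ is zero or duplicates the derivative with respect to an old bias, so $\FD$ is unchanged. Thus the exclusion of a null set from $\mathcal T_r(X)$ is also necessary.
\end{example}

The segments joining the sample points cannot be omitted either. The batch functional dimension of the sample itself does not give a near-linear bound, even for transparent networks with one hidden layer.

\begin{example}\label{ex:batch}
Let $Z$ consist of the $n^3$ points $(e_j,e_s)\in\R^{n^2}\times\R^n$. Given signs $\lambda_{js}\in\{\pm1\}$, put
\[F(x,x')=-\tfrac12+\sum_{s=1}^n\Big[\sigma\Big(2\sum_j\lambda_{js}x_j+x'_s\Big)-\sigma\Big(2\sum_j\lambda_{js}x_j\Big)\Big].\]
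Then $F(e_j,e_s)=\lambda_{js}/2$. Add a hidden neuron with bias $1$ and zero weights, and perturb slightly to a very general parameter $\theta$. It is transparent on $Z$, and it has the same patterns and output signs on $Z$ as before.

Both neurons indexed by $s$ are active at $(e_j,e_{s'})$ exactly when $\lambda_{js}=1$. Let $a_s(j)$ be the indicator of this condition, and let $a_0=1$. As a function of $(j,s')$, every partial derivative of $F_\theta$ lies in the span of the functions of $j$ alone and the products $a_s(j)\mathbf 1[s'=i]$, for $0\le s\le n$ and $1\le i\le n$. Hence $\FD(\theta,Z)\le2n^2+n$. So networks of batch functional dimension at most $r$ can shatter a batch of $c\,r^{3/2}$ points.
\end{example}

We close with the remaining gap. Each layer in Step 3 of Proposition \ref{prop:count} costs a factor $(rdN)^{Cr}$, and $N$ can be exponential in the depth. This accounts for the second factor of $d$ in Theorem \ref{thm:main}, which we have not been able to remove.

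\begin{question}
Is $\Pdim\mathcal F_{r,d}(X)\le C\,rd\log r$ for all $r\ge2$ and $d\ge1$?
\end{question}

\begin{thebibliography}{99}

\bibitem{AM} Y. Alexandr and G. Mont\'ufar. Constraining the outputs of ReLU neural networks. arXiv:2508.03867, 2025.

\bibitem{AB} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{AST} M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Applied Mathematics} 47, 1993.

\bibitem{AGNZ} S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.

\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} 20, 2019.

\bibitem{BMM} P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.

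\bibitem{BaP} S. Basu and L. Parida. Bounds on the realizations of zero-nonzero patterns and sign conditions of polynomials restricted to varieties and applications. arXiv:2411.11729, 2024.

\bibitem{BP1} J. Bona-Pellissier, F. Malgouyres and F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. \emph{NeurIPS}, 2022.

\bibitem{BP2} J. Bona-Pellissier, F. Malgouyres and F. Bachoc. Geometry-induced regularization in deep ReLU neural networks. arXiv:2402.08269, 2024.

\bibitem{FFW} B. Finkel, Y. Fu and C. Wu. Canonical activation patterns and ReLU pattern varieties. arXiv:2611.20346, 2026.

\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.

\bibitem{GL} J. E. Grigsby and K. Lindsey. On functional dimension and persistent pseudodimension. arXiv:2410.17191, 2024.

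\bibitem{GLMW} J. E. Grigsby, K. Lindsey, R. Meyerhoff and C. Wu. Functional dimension of feedforward ReLU neural networks. \emph{Advances in Mathematics} 482:110636, 2025.

\bibitem{GLR} J. E. Grigsby, K. Lindsey and D. Rolnick. Hidden symmetries of ReLU networks. \emph{ICML}, 2023.

\bibitem{GM} M. Grillo and G. Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

\bibitem{KKRA} A. Kharel, I. Kuzborskij, P. Rebeschini and Y. Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799, 2026.

\bibitem{LX} S. Li and Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.

\bibitem{Mum} D. Mumford. \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer, 1976.

\bibitem{PS} L. M. Pardo and D. Sebasti\'an. Erzeugungsgrad, VC-dimension and neural networks with rational activation function. arXiv:2504.11345, 2025.

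\bibitem{PL} M. Phuong and C. H. Lampert. Functional vs.\ parametric equivalence of ReLU networks. \emph{ICLR}, 2020.

\bibitem{RK} D. Rolnick and K. P. Kording. Reverse-engineering deep ReLU networks. \emph{ICML}, 2020.

\bibitem{SKR} T. Serra, A. Kumar and S. Ramalingam. Lossless compression of deep neural networks. \emph{CPAIOR}, 2020.

\bibitem{T} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.

\bibitem{W} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 1968.

\end{thebibliography}

\end{document}
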